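# A mean value proof of local quadratic convergence for the conformable Newton-type method at smooth simple roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Candelario, Cordero, Torregrosa and Vassileva introduced a Newton-type method based on the conformable derivative, and derived its quadratic convergence from fractional Taylor and binomial series. We obtain their theorem from one use of the product rule and one use of Cauchy's mean value theorem, which give an exact formula for the error. We assume that the root is simple and lies to the right of the starting point of the derivative, that the third conformable derivative exists there, and that the initial estimate is close enough. With only two derivatives at the root, the order and the error constant are unchanged. We also correct a factor $\alpha$ in the original constant.

**Keywords:** Nonlinear equations, Conformable derivative, Newton's method, Error equation, Mean value theorem

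## 1. Introduction

Several iterative methods for a nonlinear equation $f(x)=0$ replace the derivative in Newton's scheme by one of order $\alpha\in(0,1]$. Caputo and Riemann-Liouville derivatives were used in [1, 2], with reported orders $2\alpha$ and $1+\alpha$. Candelario, Cordero, Torregrosa and Vassileva [3] reached order two by means of the conformable derivative [4, 5],

$$(T_\alpha^a f)(x)=\lim_{\varepsilon\to0}\frac{f(x+\varepsilon(x-a)^{1-\alpha})-f(x)}{\varepsilon},\qquad x>a .$$

Taking $\varepsilon(x-a)^{1-\alpha}$ as the increment shows that this limit exists exactly when $f'(x)$ does (see also [6]), and that

$$(T_\alpha^a f)(x)=(x-a)^{1-\alpha}f'(x). \tag{1}$$

We write $(T_\alpha^a f)^{(j)}$ for the result of applying $T_\alpha^a$ to $f$ a total of $j$ times. The method of [3], called TFN there, is

$$x_{k+1}=N(x_k),\qquad N(x)=a+\left((x-a)^\alpha-\alpha\frac{f(x)}{(T_\alpha^a f)(x)}\right)^{1/\alpha}. \tag{2}$$

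For a sufficiently smooth $f$ with a simple zero $\bar x$, Theorem 3 of [3] gives local quadratic convergence and the leading term of the error $e_k=x_k-\bar x$. Its proof starts from a conformable Taylor series, applies the generalized binomial theorem three times, and divides two expansions.

A shorter route follows from the closest earlier work that we know. Burachik, Kaya and Sabach [7] studied the iteration

$$x_{k+1}=s^{-1}\!\left(s(x_k)-s'(x_k)\frac{f(x_k)}{f'(x_k)}\right),$$

which is Newton's method for $f\circ s^{-1}$. They obtained its quadratic convergence and its asymptotic error constant, and [8] extends the method to systems. Scheme (2) is the case $s(x)=(x-a)^\alpha/\alpha$, the change of variable known to turn conformable derivatives into ordinary ones [9]. On this route, carried out in [8, Section 3], one checks the hypotheses of Newton's convergence theorem for $f\circ s^{-1}$, invokes that theorem, and carries the estimate back through $s^{-1}$. The error constant takes a further computation.

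We use the same function $s$, up to an additive constant, but we do not form $f\circ s^{-1}$ or invoke Newton's theorem or Taylor's formula. The product rule and Cauchy's mean value theorem give an exact expression for $e_{k+1}/e_k^2$, from which convergence, order, constant and remainder are read off together. The idea adapts the classical derivation of Taylor's remainder and of Newton's error formula [10]; conformable Taylor remainders are treated in [11].

Three points in the statement of [3, Theorem 3] need comment.

- **Position of the root.** We take $\bar x$ interior to the domain and $\bar x>a$. This is implicit in [3], whose error equation contains $(\bar x-a)^{\alpha-1}$. For $\alpha=1$ the value of $a$ plays no role.
- **Smoothness.** The listed hypotheses ask only for continuity of $f$ and $T_\alpha^a f$, but the conclusion involves $(T_\alpha^a f)^{(j)}(\bar x)$ for all $j\ge2$. We need only $j\le3$ for the remainder $O(e_k^3)$ reached in the proof in [3]. We need only $j\le2$ for the remainder $O(e_k^2)$ printed in its statement. Continuity alone does not give order two.
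- **The constant.** The coefficient $C_2$ is printed with denominator $2\alpha^2$. With that choice the error equation with cubic remainder is false in general. We prove it with the correct denominator $2\alpha$.

Section 2 deduces the exact error formula and Section 3 draws the convergence theorem from it. Section 4 justifies the last two comments by examples, and Section 5 concludes.

## 2. Deduction of the error formula

Let $\bar x>a$ be a zero of $f$, and put $h=T_\alpha^a f$. Suppose that $h$ is differentiable near $\bar x$ and that $h(\bar x)\ne0$. For $x>a$, write

$$s(x)=\frac{(x-a)^\alpha-(\bar x-a)^\alpha}{\alpha}=m(x)\,(x-\bar x).$$

The slope $m(x)=\int_0^1 s'(\bar x+t(x-\bar x))\,dt$ is positive and smooth, because $s'(x)=(x-a)^{\alpha-1}$ is.

At $x=\bar x$, the expression raised to the power $1/\alpha$ in (2) equals $(\bar x-a)^\alpha>0$. Hence $N(\bar x)=\bar x$, and $N$ is defined, differentiable and greater than $a$ near $\bar x$. There, (2) says that $s(N(x))=s(x)-f(x)/h(x)$, that is,

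$$h(x)\,s(N(x))=(hs-f)(x). \tag{3}$$

The function $hs-f$ vanishes at $\bar x$. Since $f'=hs'$ by (1), the product rule gives

$$(hs-f)'=h's .$$

Apply Cauchy's mean value theorem to $hs-f$ and $(x-\bar x)^2$. For each $x\ne\bar x$ near $\bar x$, there is a point $\xi$ strictly between $\bar x$ and $x$ such that

$$\frac{h(x)\,s(N(x))}{(x-\bar x)^2}=\frac{h'(\xi)\,s(\xi)}{2(\xi-\bar x)} .$$

Expressing both values of $s$ through $m$, we obtain

$$N(x)-\bar x=\frac{h'(\xi)}{2h(x)}\cdot\frac{m(\xi)}{m(N(x))}\,(x-\bar x)^2. \tag{4}$$

## 3. Convergence analysis

**Theorem 1.** Let $\alpha\in(0,1]$, and let $f$ be a real function on an open interval containing a zero $\bar x>a$. Suppose that $(T_\alpha^a f)(\bar x)\ne0$ and that $(T_\alpha^a f)^{(3)}(\bar x)$ exists. Then, for every $x_0$ close enough to $\bar x$, the iterates (2) are well defined and converge to $\bar x$ with order at least two, and

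$$e_{k+1}=\alpha(\bar x-a)^{\alpha-1}C_2\,e_k^2+O(e_k^3),\qquad C_2=\frac{1}{2\alpha}\,\frac{(T_\alpha^a f)^{(2)}(\bar x)}{(T_\alpha^a f)(\bar x)}. \tag{5}$$

**Proof.** By (1), the smoothness hypothesis says that $h'$ exists near $\bar x$ and is differentiable at $\bar x$. So (4) holds. Put $e=x-\bar x$.

The functions $h'$, $h$, $m$ and $m\circ N$ are differentiable at $\bar x$, and $|\xi-\bar x|<|e|$. Thus each of their values in (4) differs from the value at $\bar x$ by $O(e)$. The two factors $m(\bar x)$ cancel, leaving

$$N(x)-\bar x=\frac{h'(\bar x)}{2h(\bar x)}\,e^2+O(e^3). \tag{6}$$

In particular, $|N(x)-\bar x|\le|e|/2$ on an interval centred at $\bar x$, so iterates starting there stay there and converge to $\bar x$. Finally, (6) is (5), because $h'(\bar x)=(\bar x-a)^{\alpha-1}(T_\alpha^a f)^{(2)}(\bar x)$ by (1). □

This completes the proof of the main theorem. The following complement covers the weakest hypothesis under which $C_2$ is defined.

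**Proposition 2.** In Theorem 1, assume the existence of $(T_\alpha^a f)^{(2)}(\bar x)$ instead of $(T_\alpha^a f)^{(3)}(\bar x)$. Then the same conclusions hold, with $o(e_k^2)$ in place of $O(e_k^3)$.

**Proof.** Now $h$ exists near $\bar x$ and is differentiable at $\bar x$. Hence $N$ is still defined near $\bar x$, is continuous at $\bar x$, and satisfies (3). The function $f-h(\bar x)s$ vanishes at $\bar x$ and has derivative $(h-h(\bar x))s'$. Cauchy's theorem, with $s'(\bar x)=m(\bar x)$, gives

$$f(x)-h(\bar x)s(x)=\frac{h(\xi)-h(\bar x)}{2(\xi-\bar x)}\,s'(\xi)\,e^2=\tfrac12h'(\bar x)m(\bar x)\,e^2+o(e^2).$$

Subtract this from $(h(x)-h(\bar x))s(x)=h'(\bar x)m(\bar x)e^2+o(e^2)$. By (3), the left side of the difference is $h(x)\,m(N(x))\,(N(x)-\bar x)$. Dividing by $h(x)m(N(x))$ gives (6) with remainder $o(e^2)$, and the proof ends as before. □

Logarithmic differentiation of (1) expresses the error constant in ordinary derivatives:

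$$\frac{h'(\bar x)}{2h(\bar x)}=\frac{f''(\bar x)}{2f'(\bar x)}+\frac{1-\alpha}{2(\bar x-a)} .$$

We claim no priority for this value, since [7] already gives the constant for general $s$. As we recall, this form and the corrected normalization of $C_2$ also occur in later work by the authors of [3], although we have not verified this.

## 4. Exact tests

The iteration can be computed in closed form for both of the following tests. Neither is used in the proofs above.

The first test function is $f_1(x)=x-1$, with $a=0$, $\alpha=1/2$ and $\bar x=1$. Here $N(x)=(x+1)^2/(4x)$, so

$$e_{k+1}=\frac{e_k^2}{4(1+e_k)}=\frac14e_k^2+O(e_k^3).$$

Since $(T_\alpha^a f_1)(1)=1$ and $(T_\alpha^a f_1)^{(2)}(1)=1/2$, formula (5) gives the correct coefficient $1/4$. The normalization printed in [3] gives $1/2$. The discrepancy arises in the first line of the proof there, where the linear Taylor coefficient $(T_\alpha^a f)(\bar x)/\alpha$ is factored out without its $1/\alpha$.

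The second test function is $f_2=s+|s|^p$, with $p>1$ and arbitrary $\alpha\in(0,1]$ and $\bar x>a$. The function $h=1+p\operatorname{sgn}(s)|s|^{p-1}$ is continuous and equals $1$ at $\bar x$, and (3) becomes

$$h(x)\,s(N(x))=(p-1)\,|s(x)|^p .$$

Therefore, for $x_0\ne\bar x$ close to $\bar x$, the iterates converge and

$$\frac{e_{k+1}}{|e_k|^p}\longrightarrow(p-1)\,m(\bar x)^{p-1}>0 .$$

For $p=3/2$ the order is exactly $3/2$, so continuity of $T_\alpha^a f$ does not ensure quadratic convergence. For $p=5/2$ we have $C_2=0$, but $e_{k+1}$ is not $O(e_k^3)$. Thus the existence of $C_2$ alone does not ensure the cubic remainder.

## 5. Concluding Remarks

At a simple zero $\bar x>a$ where $f$ has three conformable derivatives, the local convergence theorem for the TFN method follows from the identity $(hs-f)'=h's$ and a single mean value.

For $\alpha=1$ we have $m\equiv1$, and (4) is the classical formula $e_{k+1}=f''(\xi)e_k^2/(2f'(x_k))$. The argument for general $\alpha$ takes the same steps as a proof of that formula from first principles. The only addition is the quotient $m(\xi)/m(N(x))$, which tends to $1$ and never has to be computed.
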